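# The Price of Imperfect Premise Matching in Constrained Control of T-S Fuzzy Markovian Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, the worst-case loss caused by imperfect premise matching in sampled Takagi-Sugeno fuzzy Markovian jump systems. The state and mode are measured, and the hard constraints are compact, convex and symmetric. The benchmark is a perfectly matched contractive design valid for all membership sequences. Let $h$ be the sampling period, $\delta$ the membership mismatch and $\nu$ the largest change of the plant memberships per step, and put

$$\varepsilon=\min\{\delta\sqrt h,\ \sqrt{\delta\nu h},\ \nu\}.$$

If the benchmark's decay rate exceeds a constant times $\varepsilon$, a dynamic controller based on one convex-concave problem per step loses only $O(\varepsilon)$ of that rate. For a fixed benchmark rate, it loses only $O(\varepsilon+\delta h)$ of the maximal initial feasible region, or of a certified cost. A three-state example shows that no controller improves the orders for the rate and the region. Without jumps, and for $\nu\ge\sqrt h$, both orders become $\min\{\delta,\nu\}\sqrt h$ up to a factor $\log^3(1/h)$. Mode jumps therefore change the exponent of the loss.

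## 1. Introduction

A Takagi-Sugeno (T-S) fuzzy controller is perfectly matched if it uses the membership functions of the plant. Under imperfect premise matching (IPM) it uses simpler or inexact ones [2, 3]. Zhang [1] combined IPM with the dynamic prediction optimization of [4] for constrained fuzzy Markovian jump systems (FMJSs). The aim was a large initial feasible region and good performance at a small online cost. Designs of this kind rest on sufficient conditions for a chosen controller structure. They leave open how much of the region and the performance is lost *because the premises are mismatched*, whatever controller is used.

The closest answer is qualitative. Blanchini [5] proved that, for continuous-time systems with convex uncertainty, knowledge of the parameter is not needed for stabilization by nonlinear state feedback. This fails in discrete time; see [6]. Two quantitative estimates are classical. Feeding memberships with error $\delta$ to a matched law perturbs the decay rate by $O(\delta)$. The guide method of Krasovskii and Subbotin [7], which is related to Blackwell approachability [8, 9], gives an error $O(\sqrt h)$ for sampling period $h$. Neither estimate describes how mismatch, sampling, membership variation and jumps interact.

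We determine this interaction. The benchmark is a matched contractive design valid for all membership sequences, and the true memberships are never revealed to the controller, even afterwards. With $\varepsilon$ as in the abstract, the contributions are as follows.

*1) If the matched decay rate is at least a constant times $\varepsilon$, an IPM controller preserves the hard constraints on every mode path, together with exponential and mean-square stability. It loses $O(\varepsilon)$ in rate and, for a fixed matched rate, $O(\varepsilon+\delta h)$ in region and cost (Theorem 1, Corollary 1).*

*2) The orders for rate and region are optimal in the worst case. If the matched rate is below a small multiple of $\varepsilon$, the feasible region can lose its whole interior (Theorem 3). The region law also holds for unknown Lipschitz membership functions of the state (Corollary 2).*

*3) Without jumps and for $\nu\ge\sqrt h$, the optimal order is $\min\{\delta,\nu\}\sqrt h$ up to $\log^3(1/h)$ (Theorems 2 and 3).*

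Several ideas are borrowed. The guide comes from [7]. Bounds in terms of squared prediction errors come from optimistic online learning [10, 11]. The Steiner point estimator comes from convex body chasing [13] and was used for control in [14]. Random signs are the standard device for regret lower bounds [12], and the determinant argument of Lemma 4 is standard for linear bandits [15]. To our knowledge, the sharp laws and the separation between systems with and without jumps are new.

Section 2 formulates the problem. Section 3 designs the controller, and Section 4 treats systems without jumps. Section 5 gives the example that proves optimality, and Section 6 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $|x|_S^2=x^TSx$. The $j$th component of $x$ is $x(j)$. The probability simplex in $\mathbb R^t$ is $\Delta$, and $a_+=\max\{a,0\}$. Sums of sets are Minkowski sums.

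## 2. Problem Formulation and Preliminaries

### 2.1. System Model

Consider an FMJS with $t$ plant rules and sampling period $0<h\le1/4$:

$$x_{s+1}=x_s+hf_{\zeta_s}(\theta_s,x_s,u_s),\qquad f_i(\theta,x,u)=A_{i\theta}x+B_{i\theta}u,\tag{1}$$

where $[A_{i\theta}\ B_{i\theta}]=\sum_{k=1}^t\theta(k)[A_{i,k}\ B_{i,k}]$. Here $x_s\in\mathbb R^{n_x}$, $u_s\in\mathbb R^{n_u}$, and $\theta_s\in\Delta$ is the vector of plant memberships. The mode $\zeta_s\in\{1,\dots,N\}$ is a Markov chain with transition probabilities $p_{ij}$. Euler models, such as the robot arm in [1], have this form. The rule matrices may also depend on $h$.

A mode path is *possible* if all its transitions have positive probability. The hard constraints

$$x_s\in\mathcal X,\qquad u_s\in\mathcal U\tag{2}$$

must hold on every possible path. The sets $\mathcal X,\mathcal U$ are compact, convex and symmetric about the origin.

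Fix $M\ge1$ that bounds $n_x$, $n_u$, $t$, the norms $\|[A_{i,k}\ B_{i,k}]\|$ and the radii of $\mathcal X,\mathcal U$. The letter $C$ denotes positive constants that depend only on $M$. In particular, they do not depend on $h$, $N$ or $p_{ij}$.

### 2.2. Control under Imperfect Premise Matching

The controller has its own membership vector $\vartheta_s\in\Delta$. Given $0<\delta\le1$ and $\nu>0$, the membership sequences are *admissible* if

$$|\theta_s-\vartheta_s|\le\delta,\qquad|\theta_{s+1}-\theta_s|\le\nu\qquad(s\ge0).\tag{3}$$

An *IPM controller* is any deterministic rule that computes $u_s$ from $(x_k,\zeta_k,\vartheta_k)_{k\le s}$. It may use the model data, $\delta$ and $\nu$.

**Remark 1.** A controller with a different number of rules is covered by assigning a point of $\Delta$ to each of its rules and blending these points. With $\vartheta_s$ fixed at the barycenter, $\delta=1$ means no premise information. The value $\nu=2$ allows arbitrary variation.

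### 2.3. Preliminaries

**Definition 1.** A *matched design with rate* $\mu\in(0,1]$ consists of:

- compact convex symmetric sets $\Omega_i$ with $M^{-1}\mathbb B\subset\Omega_i\subset\mathcal X$;
- weights $0\preceq S,R\preceq MI$;
- convex functions $0\le V_i(x)\le M|x|^2$, positively homogeneous of degree two.

For every $i$, $x\in\Omega_i$ and $\theta\in\Delta$, there must be $u\in\mathcal U$ such that $x^+=x+hf_i(\theta,x,u)$ satisfies

$$x^+\in(1-\mu h)\Omega_j\quad\text{whenever }p_{ij}>0,\tag{4}$$

$$\sum_jp_{ij}V_j(x^+)+h(|x|_S^2+|u|_R^2)\le V_i(x).\tag{5}$$

The input may depend on $\theta$ in any way. If no cost is of interest, take $S$, $R$ and $V_i$ to be zero.

**Remark 2.** The Lyapunov conditions of [1] are imposed in expectation, like (5). Such conditions alone do not keep each path in a level set; see [16, 17]. This is why (4) is required separately.

**Definition 2.** The *maximal matched region* $(\mathcal K_i)$ is the largest family of subsets of $\mathcal X$ that has property (4) with $\mu=0$. The *maximal IPM region* $\mathcal K_i(\delta,\nu)$ is the set of $x_0$ from which, with $\zeta_0=i$, some IPM controller ensures (2) for all admissible memberships.

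Property (4) with $\mu=0$ is preserved by unions and by closed convex symmetric hulls. Hence $\mathcal K_i$ exists and is compact, convex and symmetric. It is the largest initial feasible region for a controller that reads $\theta_s$ and must handle all membership sequences.

**Lemma 1.** *Suppose a matched design with rate $\mu$ exists, and let $0<b\le1$. Then the sets $\Omega_i'=(1-b)\mathcal K_i+b\Omega_i$, with zero cost, form a matched design with rate $b\mu/M^2$.*

*Proof.* We have $\Omega_i\subset\Omega_i'\subset\mathcal X$. Blending the two inputs puts the successor in $P_j=(1-b)\mathcal K_j+b(1-\mu h)\Omega_j$. Since $\Omega_j'\subset M^2\Omega_j$, we have $P_j+(b\mu h/M^2)\Omega_j'\subset\Omega_j'$. Comparing support functions gives $P_j\subset(1-b\mu h/M^2)\Omega_j'$. ∎

The losses will be measured by

$$\varepsilon=\min\{\delta\sqrt h,\sqrt{\delta\nu h},\nu\},\qquad\bar\varepsilon=\varepsilon+\delta h.$$

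If $\nu\ge\delta h$, then $\varepsilon=\min\{\delta\sqrt h,\sqrt{\delta\nu h}\}\ge\delta h$. If $\nu<\delta h$, then $\varepsilon=\nu$ and $\sqrt{\delta\nu h}\le\delta h$. In both cases

$$\bar\varepsilon\le\delta h+\min\{\delta\sqrt h,\sqrt{\delta\nu h}\}\le2\bar\varepsilon.\tag{6}$$

## 3. Dynamic Controller Design

The controller runs a guide that obeys the matched design up to a small correction, and it keeps the plant close to the guide.

### 3.1. Estimation of the Memberships

Let $\Theta_0=\Delta\cap(\vartheta_0+\delta\mathbb B)$, and define

$$\bar\Theta_s=\{\theta\in\Theta_s:\ x_s+hf_{\zeta_s}(\theta,x_s,u_s)=x_{s+1}\},$$

$$\Theta_{s+1}=\Delta\cap(\vartheta_{s+1}+\delta\mathbb B)\cap(\bar\Theta_s+\nu\mathbb B).$$

These sets are compact and convex, and $\theta_s\in\bar\Theta_s\subset\Theta_s$.

For a compact convex set $Q\subset\mathbb R^t$ with support function $\sigma_Q$, put

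$$\operatorname{St}(Q)=t\int v\,\sigma_Q(v)\,dv,\qquad\omega(Q)=\int\sigma_Q(v)\,dv,$$

where $dv$ is the uniform probability measure on the unit sphere. The Steiner point $\operatorname{St}(Q)$ belongs to $Q$ [18]. Set

$$\hat\theta_s=\operatorname{St}(\Theta_s),\qquad\bar\theta_s=\operatorname{St}(\bar\Theta_s),\qquad m_s=|\bar\theta_s-\hat\theta_s|.$$

**Lemma 2.** *For all inputs and admissible memberships, $m_s\le2\delta$ and*

$$\sum_{s=a}^bm_s\le t\big(\delta+\nu(b-a)\big)\qquad(0\le a\le b).$$

*Proof.* Both estimates lie in $\vartheta_s+\delta\mathbb B$. Since $\bar\Theta_s\subset\Theta_s$, the integral formula gives $m_s\le t(\omega(\Theta_s)-\omega(\bar\Theta_s))$. The sum telescopes, because $\omega(\Theta_{s+1})\le\omega(\bar\Theta_s)+\nu$, $\omega(\Theta_a)\le\delta$ and $\omega(\bar\Theta_b)\ge0$. ∎

### 3.2. The Online Optimization Problem

Fix a matched design and put $L=3M^3$. The controller stores a guide $\eta_s\in\mathbb R^{n_x}$, a scale $r_s>0$ and a scalar $q_s$ that records excess cost. Write $e_s=(x_s-\eta_s,q_s)$. The initial values are

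$$\eta_0=x_0,\qquad q_0=0,\qquad r_0=\min\{r\ge0:x_0\in r\Omega_{\zeta_0}\}.$$

If $x_0=0$, the zero input is used instead.

At time $s$, with $i=\zeta_s$, let $Z_s$ be the closed convex set of all $z=(u,y,c)\in\mathbb R^{n_u}\times\mathbb R^{n_x}\times\mathbb R$ such that

$$u\in r_s\mathcal U,\qquad y\in(1-\mu h)r_s\Omega_j\ \text{ whenever }p_{ij}>0,$$

$$\sum_jp_{ij}V_j(y)+h(|\eta_s|_S^2+|u|_R^2)\le V_i(\eta_s)+r_sc.\tag{7}$$

With $D_s(\theta,z)=(\eta_s+hf_i(\theta,\eta_s,u)-y,\ c)$, the online problem is

$$\mathbf{OP}:\qquad\min_{z\in Z_s}\ \max_{\theta\in\Delta}\ \ |(1-2h)e_s+D_s(\theta,z)|^2-(Lhr_s)^2|\theta-\hat\theta_s|^2.$$

Let $z_s=(u_s,y_s,c_s)$ be a minimizer. After $u_s$ is applied and $x_{s+1}$ is measured, the controller updates

$$\begin{aligned}\eta_{s+1}&=y_s+h(A_{i\bar\theta_s}+2I)(x_s-\eta_s),\\ q_{s+1}&=(1-2h)q_s+c_s,\\ r_{s+1}&=(1-\mu h)r_s+Lh|e_s|.\end{aligned}\tag{8}$$

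The penalty in **OP** makes the objective concave in $\theta$. The order of play can then be reversed, which amounts to giving the controller the true memberships.

**Lemma 3.** *At every time,* **OP** *has a minimizer, $\eta_s\in r_s\Omega_{\zeta_s}$, and*

$$|e_{s+1}|^2\le(1-2h)^2|e_s|^2+(Lhr_sm_s)^2.\tag{9}$$

*Proof.* Assume inductively that $\eta_s\in r_s\Omega_i$. Given $\theta$, apply Definition 1 at $\eta_s/r_s$ and multiply the input and the successor by $r_s$. With $c=0$, this gives $z(\theta)\in Z_s$ with $D_s(\theta,z(\theta))=0$.

The objective is convex in $z$. For $u\in r_s\mathcal U$, the linear map $\theta\mapsto f_i(\theta,\eta_s,u)$ has norm at most $\sqrt{2t}\,M^2r_s\le Lr_s$. Hence the objective is concave in $\theta$. Since $\Delta$ is compact, the minimax theorem [19] allows the infimum and the maximum to be exchanged. The response $z(\theta)$ then shows that the value is at most $(1-2h)^2|e_s|^2$. The infimum is attained, since $u$ and $y$ are bounded and the objective is coercive in $c$.

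The estimate $\bar\theta_s$ reproduces the measured transition. Therefore (8) gives

$$e_{s+1}=(1-2h)e_s+D_s(\bar\theta_s,z_s).$$

Evaluating the objective at $(z_s,\bar\theta_s)$ proves (9).

Finally, $|\eta_{s+1}-y_s|\le(M+2)h|e_s|$, $\mathbb B\subset M\Omega_j$ and $M(M+2)\le L$. Hence $\eta_{s+1}\in r_{s+1}\Omega_j$ whenever $p_{ij}>0$. ∎

### 3.3. Stability Analysis and Algorithm

**Theorem 1.** *There is $C=C(M)$ with the following property. Suppose a matched design has rate $\mu\ge2C\varepsilon$, and let $x_0\in(1-C\bar\varepsilon)_+\Omega_{\zeta_0}$. Then, for all admissible memberships, the controller above satisfies:*

*1) The constraints (2) hold on every possible mode path.*

*2) On every such path, $|x_s|\le Ce^{-(\mu-C\varepsilon)hs}|x_0|$. In particular, $\mathbb E\sum_s|x_s|^2<\infty$.*

*3) If $(\theta_s,\vartheta_s)$ is determined by $\zeta_0,\dots,\zeta_s$ for each $s$, then*

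$$\mathbb E\sum_{s\ge0}h(|x_s|_S^2+|u_s|_R^2)\le V_{\zeta_0}(x_0)+C\frac{\bar\varepsilon}{\mu}|x_0|^2.$$

*Proof.* We first bound the relative error $\rho_s=|e_s|/r_s$.

*Tracking error.* We have $r_{s+1}\ge(1-h)r_s$ and $1-2h\le(1-h)^2$. Hence (9) gives

$$\rho_{s+1}^2\le(1-h)^2\rho_s^2+(2Lhm_s)^2,\qquad\rho_0=0.\tag{10}$$

By Lemma 2, the sum of $m_s^2$ over any $\lceil1/h\rceil$ consecutive steps is at most $C\min\{\delta^2/h,\ \delta^2+\delta\nu/h\}$. Iterate (10) and group the terms in blocks of this length. The weights of successive blocks decrease by a factor of at least $e^2$. By (6),

$$\rho_s\le C\bar\varepsilon.\tag{11}$$

We also have

$$h\sum_{k<s}\rho_k\le C(\delta h+\varepsilon hs).\tag{12}$$

For $\nu\ge\delta h$ this follows from (11), since $\bar\varepsilon\le2\varepsilon$. For $\nu<\delta h$, note that (10) implies $\rho_{k+1}\le(1-h)\rho_k+2Lhm_k$. Summing and using Lemma 2 bounds the left side of (12) by $2Lth(\delta+\nu s)$, and here $\nu=\varepsilon$.

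*Constraints and stability.* Since $r_{s+1}=(1-\mu h+Lh\rho_s)r_s$, inequality (12) yields

$$r_s\le r_0\exp\big(C\delta h-(\mu-C\varepsilon)hs\big).\tag{13}$$

By Lemma 3, $x_s\in r_s(1+M\rho_s)\Omega_{\zeta_s}$ and $u_s\in r_s\mathcal U$. If the constant in the theorem is large enough, (11) and (13) give $r_s(1+M\rho_s)\le1$. This proves 1). Since $r_0\le M|x_0|$, it also proves 2).

*Cost.* A convex function with $0\le V_j(x)\le M|x|^2$ is $4Ma$-Lipschitz on $a\mathbb B$. The points $x_s,\eta_s,y_s,\eta_{s+1}$ lie in $Cr_s\mathbb B$ and are determined by $\zeta_0,\dots,\zeta_s$. Thus (7) and (8) give

$$\mathbb E[V_{\zeta_{s+1}}(\eta_{s+1})\mid\zeta_0,\dots,\zeta_s]+h(|x_s|_S^2+|u_s|_R^2)\le V_{\zeta_s}(\eta_s)+r_sc_s+Ch\rho_sr_s^2.\tag{14}$$

Summation by parts gives

$$\sum_{s<n}r_sc_s=r_{n-1}q_n+\sum_{s=1}^{n-1}q_s\big(r_{s-1}-(1-2h)r_s\big).$$

The first term tends to zero uniformly. Each remaining term is at most $Ch\rho_sr_s^2$ in absolute value, because $|q_s|\le\rho_sr_s$ and $1-h\le r_s/r_{s-1}\le1+Ch$. By (11) and (13), $\sum_sh\rho_sr_s^2\le C\bar\varepsilon|x_0|^2/\mu$. Summing (14) and taking expectations proves 3). ∎

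**Corollary 1.** *If a matched design with rate $\mu$ exists, then*

$$(1-C\bar\varepsilon/\mu)_+\,\mathcal K_i\subset\mathcal K_i(\delta,\nu)\qquad\text{for every }i.$$

*From these initial states, exponential convergence on every possible path can be ensured as well.*

*Proof.* Let $C_1$ be the constant of Theorem 1, and put $b=2C_1M^2\varepsilon/\mu$. If $b>1$, the claim is trivial for large $C$. Otherwise apply Theorem 1 to the design of Lemma 1, whose sets contain $(1-b)\mathcal K_i$. ∎

**Algorithm 1.**

*Offline part.* Choose a matched design and initialize $\eta_0,q_0,r_0$.

*Online part.* At each time $s$:

1. Read $\zeta_s$ and $\vartheta_s$, and compute $\hat\theta_s$.
2. Solve **OP** and apply $u_s$.
3. Measure $x_{s+1}$, compute $\bar\theta_s$ and update by (8).

**Remark 3.** **OP** has $n_x+n_u+1$ minimizing variables and no prediction horizon. The Steiner points may be expensive, but two projections can replace them. Let $Q_s=\Delta\cap(\vartheta_s+\delta\mathbb B)$ and $\hat\theta_0=\vartheta_0$. Obtain $\bar\theta_s$ by projecting $\hat\theta_s$ onto the part of $Q_s$ consistent with the measured transition. Obtain $\hat\theta_{s+1}$ by projecting $\bar\theta_s$ onto $Q_{s+1}$. Then

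$$m_s^2\le|\hat\theta_s-\theta_s|^2-|\bar\theta_s-\theta_s|^2,\qquad|\hat\theta_{s+1}-\theta_{s+1}|^2\le|\bar\theta_s-\theta_s|^2+4\delta\nu.$$

Hence $\sum_{s=a}^bm_s^2\le4\delta^2+4\delta\nu(b-a)$. Together with $m_s\le2\delta$, this gives (11). So Theorem 1 holds with $\bar\varepsilon$ in place of $\varepsilon$, and Corollary 1 is unchanged.

## 4. Controller Design for Systems without Jumps

With one mode, the controller can keep an input whose effect it has just measured and mix in a small amount of an untested one. This improves the exponent.

### 4.1. Control Law

Let $N=1$ and drop the mode index. In this subsection assume

$$\sqrt h\le\nu\le1,\qquad\mu\ge C_0\,\nu\sqrt h\log^3(1/h),\tag{15}$$

where $C_0$ is large in terms of $M$. The constants $C$ below do not depend on $C_0$. Since $\mu\le1$, taking $C_0$ large makes $h$ as small as needed.

Let $\pi(y)$ be the Euclidean projection of $y$ onto $\Omega$. Put

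$$p(y)=y-\pi(y),\qquad W(y)=\tfrac12|p(y)|^2,\qquad d=\frac{\mu}{M(M+1)}.$$

The function $W$ is convex, and its gradient $p$ is 1-Lipschitz. For $|p(y)|\le d$, define

$$\Gamma(y)=\{u\in\mathcal U:\ p(y)^Tf(\theta,y,u)\le-|p(y)|^2\ \text{ for all }\theta\in\Delta\}.$$

This set is nonempty. Indeed, $p^T\pi=\max_{x\in\Omega}p^Tx\ge|p|/M$. So for each $\theta$, (4) gives $u$ with $p^Tf(\theta,\pi,u)\le-\mu|p|/M$. Then

$$p^Tf(\theta,y,u)\le M|p|^2-\mu|p|/M\le-|p|^2.$$

The minimax theorem provides one $u$ for all $\theta$. The map $\Gamma$ has convex values and a closed graph.

Let $K=\lceil6M\log(1/h)\rceil$ and $\phi_k=(x_k,u_k)$. Define

$$G_s=\nu^2I+\sum_{k=(s-K)_+}^{s-1}\phi_k\phi_k^T,\qquad\|\phi\|_s^2=\phi^TG_s^{-1}\phi.$$

Choose any $\theta_0',\dots,\theta_s'\in\Delta$ with increments at most $\nu$ that reproduce the measured transitions, and set $\hat\theta_s=\theta_s'$. Put $a_0(u)=1$, and for $s\ge1$ put $a_s(u)=3/\max\{3,\|(x_s,u)\|_s\}$. Let

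$$y_s(u)=x_s+2Kh\,a_s(u)f(\hat\theta_s,x_s,u).$$

For now, suppose that all states under consideration satisfy

$$|p(x_k)|\le d/2.\tag{16}$$

This will be verified by induction. States and velocities are then bounded by $C$, and (15) gives $CKh\le\min\{d/2,\nu\}$. By Kakutani's fixed point theorem, there is $v_s\in\Gamma(y_s(v_s))$.

Write $a_s=a_s(v_s)$. Call step $s$ *full* if $a_s=1$, and *partial* otherwise. Step $0$ is full. The control law is

$$u_s=a_sv_s+(1-a_s)v_{s_0},\tag{17}$$

where $s_0\le s$ is the most recent full step.

**Lemma 4.** *A full step cannot be followed by $K$ consecutive partial steps.*

*Proof.* Suppose that $s_0$ is full and that all $s\in\{s_0+1,\dots,s_0+K\}$ are partial. For these $s$, the vector $\phi_{s_0}$ occurs in $G_s$. Hence

$$\|(x_s,v_{s_0})\|_s\le1+CKh/\nu\le2.$$

Since $a_s\|(x_s,v_s)\|_s=3$, (17) gives $\|\phi_s\|_s\ge1$. The matrix $\nu^2I+\sum_{s_0<k<s}\phi_k\phi_k^T$ is at most $G_s$, so adding $\phi_s\phi_s^T$ at least doubles its determinant. For small $h$ it follows that

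$$2^K\le(1+CK/\nu^2)^{2M}\le h^{-4M},$$

contrary to the choice of $K$. ∎

**Lemma 5.** *Let $s\le k\le s+K$ and $g=f(\theta_k,x_k,v_s)$. Then*

$$W(x_s+2Kha_sg)\le(1-2Kha_s)W(x_s)+b_s,$$

*where $b_0=CK^2h^2$, and $b_s=b:=CK^5h^2\nu^2$ for $s\ge1$.*

*Proof.* Let $F$ be the matrix of $(x,u)\mapsto f(\theta_s-\hat\theta_s,x,u)$. The sequences $\theta$ and $\theta'$ produce the same transitions and have increments at most $\nu$. Thus $|F\phi_j|\le CK\nu$ for every $\phi_j$ occurring in $G_s$. Hence $\operatorname{tr}(FG_sF^T)\le CK^3\nu^2$, and $|F\phi|\le CK^{3/2}\nu\|\phi\|_s$ for all $\phi$.

With $\hat g=f(\hat\theta_s,x_s,v_s)$, it follows that $a_s|g-\hat g|\le CK^{3/2}\nu$ for $s\ge1$. For $s=0$, use $|g-\hat g|\le C$.

Put $\ell=2Kha_s$ and $y=y_s(v_s)=x_s+\ell\hat g$. Smoothness and then convexity of $W$ give

$$\begin{aligned}W(x_s+\ell g)&\le W(y)+\ell p(y)^T(g-\hat g)+\tfrac12\ell^2|g-\hat g|^2\\&\le W(x_s)+\ell p(y)^Tg+\tfrac12\ell^2|g-\hat g|^2.\end{aligned}$$

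Both $x_s$ and $x_k$ lie within $CKh$ of $y$, and $v_s\in\Gamma(y)$. Therefore

$$p(y)^Tg\le-|p(y)|^2+CKh|p(y)|\le-W(x_s)+CK^2h^2.$$

The claim follows because $h\le\nu^2$. ∎

### 4.2. Feasibility and Stability

**Theorem 2.** *Let $N=1$, $\nu\ge\sqrt h$ and $\varepsilon_1=\min\{\delta,\nu\}\sqrt h\log^3(1/h)$. If a matched design has rate $\mu\ge C\varepsilon_1$, then an IPM controller ensures (2) and exponential convergence from every $x_0\in(1-C\varepsilon_1)_+\Omega$. For a matched design with any rate $\mu$,*

$$(1-C\varepsilon_1/\mu)_+\,\mathcal K\subset\mathcal K(\delta,\nu).$$

*Proof.* For $\delta\le\nu$, use Theorem 1 and Corollary 1. For $\delta>\nu$, assume (15) and apply (17) from $x_0\in\Omega$.

Let $s_0$ be a full step, and define the convex set

$$\mathcal G=\{g:\ W(x_{s_0}+2Khg)\le(1-2Kh)W(x_{s_0})+b_{s_0}\}.$$

By Lemma 5, it contains $g_s=f(\theta_s,x_s,v_{s_0})$ for $s_0\le s\le s_0+K$, as long as (16) holds. We claim that for $s>s_0$, up to and including the next full step,

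$$W(x_s+\ell hg)\le(1-h)W(x_{s_0})+b_{s_0}+(s-s_0-1)b\tag{18}$$

for all $g\in\mathcal G$ and $0\le\ell\le2K-2(s-s_0)$. By Lemma 4, this range always contains $\ell=0$.

For $s=s_0+1$, the point in (18) equals $x_{s_0}+(1+\ell)hg'$ for some $g'\in\mathcal G$. Convexity of $W$ gives the claim.

Now let $s$ be partial, and let $\ell$ be in the range for $s+1$. With $g^*=f(\theta_s,x_s,v_s)$,

$$x_{s+1}+\ell hg=\frac1{2K}\big(x_s+2Kha_sg^*\big)+\Big(1-\frac1{2K}\Big)\big(x_s+\ell'hg'\big),$$

where

$$g'=\frac{(1-a_s)g_s+\ell g}{1-a_s+\ell}\in\mathcal G,\qquad\ell'=\frac{1-a_s+\ell}{1-1/(2K)}\le\ell+2.$$

At the first point, $W\le W(x_s)+b$ by Lemma 5. Both $W(x_s)$ and the value at the second point are bounded by (18) at time $s$. Convexity proves (18) at time $s+1$.

Take $\ell=0$ in (18) and proceed from one full step to the next. Since $W(x_0)=0$,

$$W(x_s)\le b_0+Kb/h\le CK^6\nu^2h.$$

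Thus $|p(x_s)|\le C\varepsilon_1\le d/2$ for large $C_0$. The bound at time $s+1$ used (16) only up to time $s$, so (16) holds by induction.

We have shown that $x_s\in(1+C\varepsilon_1)\Omega$ and $u_s\in\mathcal U$. Scaling the initial state and all inputs by $(1+C\varepsilon_1)^{-1}$ gives (2). For convergence, apply the construction to $(1-\mu h/2)^{-s}(x_s,u_s)$. These variables obey a model (1) with $M$ replaced by $4M$, for which $\Omega$ has rate $\mu/2$. The last assertion follows from Lemma 1 as in Corollary 1. ∎

## 5. An Example Attaining the Bounds

### 5.1. Example

Let $0<\mu\le1/16$ and $\lambda=1-2\mu h$. Consider

$$\begin{aligned}x_{s+1}(1)&=\lambda x_s(1)+h\big(a_su_s+\alpha_sx_s(2)\big),\\x_{s+1}(2)&=(\lambda-h)x_s(2)+ha_sx_s(1),\\x_{s+1}(3)&=\lambda x_s(3)+2\mu hx_s(1),\end{aligned}\tag{19}$$

with $a_s,\alpha_s\in[-1,1]$, $\mathcal X=[-3,3]^2\times[-1,1]$ and $\mathcal U=[-3,3]$. We realize (19) in two ways.

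**Plant A** has two rules and four modes, with all $p_{ij}=1/4$. In mode 1, $(a,\alpha)=(\theta(1)-\theta(2),0)$. In mode 2, $(a,\alpha)=(0,0)$. In modes 3 and 4, $(a,\alpha)=(0,\pm1)$.

**Plant B** has one mode and four rules, given by $(a,\alpha)=(\pm1,\pm1)$.

The matched input $u=-\operatorname{sgn}(a)x(1)$ gives

$$|x_{s+1}(1)|+|x_{s+1}(2)|\le\lambda\big(|x_s(1)|+|x_s(2)|\big).\tag{20}$$

Hence $\Omega_i=\{x:2|x(1)|+2|x(2)|+|x(3)|\le1\}$ is a matched design with rate $\mu$ and $M=5$, for both plants.

### 5.2. Unfavorable Membership Sequences

Put $\tau=h/\lambda\le1/2$ and $T=\lfloor1/\tau\rfloor$. Then $1/2\le\tau T\le1$ and $1/4\le(1-\tau)^T\le e^{-1/2}$. For $x_0(1)\ne0$, let

$$(X_s,Y_s,U_s)=\lambda^{-s}\big(x_s(1),x_s(2),u_s\big)/x_0(1).$$

These variables satisfy $X_0=1$ and

$$X_{s+1}=X_s+\tau(a_sU_s+\alpha_sY_s),\qquad Y_{s+1}=(1-\tau)Y_s+\tau a_sX_s.$$

Fix $\mathcal J\subset\{0,\dots,T-1\}$ with $0\in\mathcal J$, and fix $0<w\le1/30$. Put $\gamma=\tau w\sqrt{|\mathcal J|}\le1$. An *epoch* consists of $4T$ steps of the following form.

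- For $s<T$, $\alpha_s=0$. Also $a_s=w\xi_s$ for $s\in\mathcal J$, with signs $\xi_s=\pm1$, and $a_s=0$ otherwise.
- For $T\le s<4T$, $a_s=0$. For a sign $\sigma$ chosen at time $T$, we have $\sigma\alpha_s\ge0$, and $\alpha_s=\sigma$ for $2T\le s<3T$.

**Lemma 6.** *Let the signs $\xi_s$ be independent and uniform. Suppose that, for $s<T$, $U_s$ depends only on signs with index less than $s$. Then:*

*1) $(X_s)_{s\le T}$ is a martingale. If $\mathbb E(X_T-1)^2\le1/16$, then $\mathbb E|Y_T|\ge\gamma/16$.*

*2) For $T\le s\le4T$, $X_s=X_T+\sigma\kappa_sY_T$, where $\kappa_s\ge0$, and $\kappa_s\ge1/6$ for $s\ge3T$.*

*Proof.* The martingale property is immediate. With $c_s=\tau w(1-\tau)^{T-1-s}$,

$$Y_T=(1-\tau)^TY_0+\sum_{s\in\mathcal J}c_s\xi_s+\sum_{s\in\mathcal J}c_s\xi_s(X_s-1).$$

Let $\bar c=(\sum_{s\in\mathcal J}c_s^2)^{1/2}\ge\gamma/4$. By Khintchine's inequality, the first sum has $L^1$ norm at least $\bar c/\sqrt3$. It is symmetric, so adding a constant does not decrease this norm. The terms of the second sum are orthogonal, and $\mathbb E(X_s-1)^2\le1/16$. Its $L^2$ norm is therefore at most $\bar c/4$. This proves 1).

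For $s\ge T$ we have $Y_s=(1-\tau)^{s-T}Y_T$. The steps from $2T$ to $3T-1$ contribute $(1-\tau)^T(1-(1-\tau)^T)\ge1/6$ to $\kappa_s$. All other contributions are nonnegative. ∎

We now realize such epochs by admissible memberships. Below, $c$ denotes positive absolute constants.

*(i) Plant A, with $\gamma\ge c\varepsilon$.* Take $\vartheta_s=(1/2,1/2)$ and

$$P=\min\{T,\lceil\delta/\nu\rceil\},\qquad w=\min\{\delta,P\nu\}/30.$$

Let $\mathcal J$ consist of the multiples of $P$ in $\{0,\dots,T-1\}$. Use mode 1 on $\mathcal J$, mode 2 at the other times before $T$, and mode 3 or 4 afterwards. Interpolate $\theta_s(1)-\theta_s(2)$ linearly between its prescribed values $\pm w$. This is admissible, also across successive epochs.

The interpolation is invisible to the controller, because only mode 1 depends on $\theta$. So Lemma 6 applies to every IPM controller. Moreover $\gamma\ge w\sqrt{\tau/(2P)}$, which gives three cases:

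- If $\nu\ge\delta$, then $P=1$ and $\gamma\ge c\delta\sqrt h$.
- If $\nu<\delta$ and $P=\lceil\delta/\nu\rceil$, then $\gamma\ge c\sqrt{\delta\nu h}$.
- Otherwise $P=T<\delta/\nu$ and $\gamma\ge c\nu$.

*(ii) Plant A, one epoch, with $\gamma\ge c\delta h$.* Take $\mathcal J=\{0\}$, $w=\delta/30$ and constant memberships. Choose $\vartheta_s$ and the modes as in (i).

*(iii) Plant B, with $\nu\ge\sqrt h$ and $\gamma\ge c\min\{\delta,\nu\}\sqrt h$.* Let $\theta_s$ have the four entries $(1\pm a_s)(1\pm\alpha_s)/4$. Let $\vartheta_s$ be the same vector with $a_s$ replaced by zero. Take $\mathcal J=\{0,\dots,T-1\}$ and $w=\min\{\delta,\nu\}/30$. Move $\alpha_s$ linearly from $0$ to $\sigma$ on $[T,2T]$, and back to $0$ on $[3T,4T]$. This is admissible, because $1/T\le\sqrt h$ and

$$|\theta-\theta'|\le(|a-a'|+|\alpha-\alpha'|)/\sqrt2.$$

Since $\vartheta_s$ is constant before time $T$, Lemma 6 again applies to every IPM controller.

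### 5.3. Optimality

**Theorem 3.** *There is an absolute constant $c>0$ such that Plant A has the following properties for all $h\le1/4$, $0<\delta\le1$ and $\nu>0$.*

*1) If $\mu=1/16$, then $(1-c\bar\varepsilon)\mathcal K_1\not\subset\mathcal K_1(\delta,\nu)$.*

*2) If $\mu\le c\varepsilon$, then $\mathcal K_1(\delta,\nu)$ lies in the plane $x(1)=0$.*

*For $\nu\ge\sqrt h$, both statements hold for Plant B with $\varepsilon$ and $\bar\varepsilon$ replaced by $\min\{\delta,\nu\}\sqrt h$.*

*Proof.* 1) *Loss of region.* Put $q=2\mu h=h/8$. The sequence $qs(1-q)^{s-1}$ attains its maximum $\chi$ at $s^*=\lfloor1/q\rfloor\ge8T$, and $1/e\le\chi\le1$. Let $x^*=(1/\chi,0,0)$. By (20), the matched input keeps $|x_s(3)|\le qs\lambda^{s-1}/\chi\le1$ and satisfies the other constraints. Thus $x^*\in\mathcal K_1$.

Start any IPM controller at $\beta x^*$, where $1-\gamma/400\le\beta\le1$. We may assume that its inputs lie in $\mathcal U$, since clipping does not affect a run that satisfies (2). Run one epoch, choosing $\sigma$ so that $\sigma Y_T=|Y_T|$. Afterwards keep $a_s=\alpha_s=0$.

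For $s<T$ we have $\lambda^s\ge7/8$. Since $x_0(1)\ge1/2$, this gives $|U_s|\le7$. Hence

$$|X_s-1|\le7w\le1/4\qquad(s\le T).\tag{21}$$

By Lemma 6, $\mathbb EX_s\ge1$ for all $s$, and $\mathbb EX_s\ge1+\gamma/96$ for $s\ge3T$. Therefore

$$\mathbb E\,x_{s^*}(3)=\frac{\beta}{s^*}\sum_{s<s^*}\mathbb EX_s\ge\beta\Big(1+\frac{\gamma}{192}\Big)>1.$$

Some choice of signs thus violates (2), for admissible memberships and on a possible mode path. For Plant A, use whichever of (i) and (ii) has the larger $\gamma$. For Plant B, use (iii).

2) *Loss of the interior.* Start with $x_0(1)\ne0$. If $\mathbb E(X_T-1)^2\le1/16$, Lemma 6 gives a choice of signs with

$$|X_T|+|Y_T|/6\ge1+\gamma/96.$$

Otherwise $\mathbb EX_T^2>17/16$, and again such a choice exists. Choose $\sigma$ with $\sigma X_TY_T\ge0$. Then $|X_{4T}|\ge1+\gamma/96$, so

$$|x_{4T}(1)|\ge(1-8\mu)(1+\gamma/96)\,|x_0(1)|.$$

The factor exceeds one when $\mu\le\gamma/2000$. The argument holds after any history, so it can be repeated in successive epochs of type (i) or (iii). The state leaves $\mathcal X$ in finite time. ∎

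The region law does not require memberships that vary as external signals.

**Corollary 2.** *Suppose that $\theta_s=\theta(x_s)$ and $\vartheta_s=\vartheta(x_s)$. The function $\vartheta$ is known, while $\theta$ is an unknown $\Lambda$-Lipschitz function within distance $\delta$ of it, with $\Lambda>0$. Put*

$$\varepsilon_\Lambda=\delta h+\min\{\delta\sqrt h,\ h\sqrt{\delta\Lambda}\}.$$

*If a matched design with rate $\mu$ exists, one controller ensures (2) for all such $\theta$ from $(1-C\varepsilon_\Lambda/\mu)_+\mathcal K_i$. For Plant A with $\mu=1/16$ and $\vartheta\equiv(1/2,1/2)$, no controller does so from all of $(1-c\varepsilon_\Lambda)\mathcal K_1$.*

*Proof.* If (2) holds at time $s$, then $|\theta_{s+1}-\theta_s|\le2M^2\Lambda h$. The first claim follows from Corollary 1 and (6), by induction on time.

For the second claim, use part 1) of the last proof with $\nu=\Lambda h/3$. For $s\le T$, (21) gives

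$$x_s(1)\ge\tfrac{21}{32}x_0(1),\qquad x_s(3)\le\tfrac5{32}x_0(1).$$

Hence $x_{s+1}(3)-x_s(3)\ge h/32$. The memberships change by at most $\nu/15$ per step. Along the violating run, their values up to time $T$ are therefore those of a piecewise linear, $\Lambda$-Lipschitz function of $x(3)$ that stays within $\delta$ of $\vartheta$. From time $T$ on, the modes used do not depend on $\theta$. This function reproduces the violating run. ∎

### 5.4. Discussion and Analysis

For fixed $M\ge5$, the worst-case loss of decay rate in an FMJS has three regimes.

| Membership variation | Loss of rate |
|---|---|
| $\nu\ge\delta$ | $\Theta(\delta\sqrt h)$ |
| $\delta h\le\nu\le\delta$ | $\Theta(\sqrt{\delta\nu h})$ |
| $\nu\le\delta h$ | $\Theta(\nu)$ |

For the relative loss of the maximal region at matched rate $1/16$, add $\delta h$ to each entry. In the first regime, halving the mismatch is worth as much as sampling four times faster. For fixed Lipschitz memberships, Corollary 2 gives a loss $O(h)$ even without any premise information.

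The middle regime is caused by the jumps. For $\delta=1$ and $\nu=\sqrt h$, the loss is $\Theta(h^{3/4})$ with jumps and $O(h\log^3(1/h))$ without them. In Plant A the memberships drift unseen, and the mode in which they matter lasts for a single step. The gradual testing of Section 4 is then unavailable.

## 6. Conclusion

The worst-case price of imperfect premise matching has been determined for sampled FMJSs with compact, convex, symmetric hard constraints. Relative to matched contractive designs valid for all membership sequences, it has order $\min\{\delta\sqrt h,\sqrt{\delta\nu h},\nu\}$ in decay rate. For a fixed matched rate, the initial feasible region carries an additional term $\delta h$. A dynamic controller based on a one-step convex-concave problem attains both orders.

Individual plants may lose less. The cost estimate is only an upper bound, and no comparison is made with matched designs that exploit slow variation. Without jumps, it remains open whether the logarithmic factor is needed, what the exact order is for $\nu<\sqrt h$, and whether the fixed point in Section 4 can be replaced by a convex problem.
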